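# Simultaneous high-probability bounds on the false discovery proportion from any FDR procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsevich and Ramdas (2020) turned several false discovery rate (FDR) procedures into simultaneous $1-\alpha$ bounds on the false discovery proportion (FDP), with constants logarithmic in $1/\alpha$. Each of their bounds relies on the internal structure of the procedure behind it. We show that the FDR guarantee alone suffices. Any procedure that controls the FDR at level $q$ under independence, rerun as a black box on slightly perturbed data, yields a path of rejection sets with a finite-sample simultaneous bound of the same form. The constant is of order $\log(1/(\alpha q))$ and does not depend on the procedure or on the number of hypotheses. In particular, FDR control can always be converted into false discovery exceedance control. The result extends to correlated Gaussian statistics and conditionally valid procedures, with the constant multiplied by the largest eigenvalue of the correlation matrix. For monotone procedures on independent p-values we also obtain a deterministic bound that needs only two runs. We prove that both the perturbation and the factor $\log(1/\alpha)$ are necessary.

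*Keywords:* false discovery rate, false discovery exceedance, post hoc confidence bounds, stability selection, maximal correlation.

## 1. Introduction

### 1.1. Average error and confidence

Suppose that $n$ hypotheses are tested, and let $\mathcal H_0\subseteq[n]$ index the true nulls. For a rejection set $\mathcal R$, write
$$V(\mathcal R)\equiv|\mathcal R\cap\mathcal H_0|,\qquad \mathrm{FDP}(\mathcal R)\equiv\frac{V(\mathcal R)}{|\mathcal R|\vee1}.$$
A procedure controls the FDR at level $q$ if $\mathbb E[\mathrm{FDP}]\le q$ (Benjamini and Hochberg, 1995). An analyst with one data set usually wants a bound on the realized FDP that holds with probability $1-\alpha$. Ideally it holds for many sets at once, so that one of them can be chosen afterwards (Goeman and Solari, 2011). From FDR control, Markov's inequality gives only $\mathrm{FDP}\le q/\alpha$.

Katsevich and Ramdas (2020) (KR) found that many FDR procedures offer much more. These procedures build a nested path of sets $\mathcal R_k$, together with estimates $\widehat V(\mathcal R_k)$ of the number of false discoveries. For sorted, pre-ordered, interactive and online paths, KR proved that with probability $1-\alpha$,
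$$V(\mathcal R_k)\le c(\alpha)\,\big(1+\widehat V(\mathcal R_k)\big)\quad\text{for all }k,\tag{1}$$
where $c(\alpha)=O(\log(1/\alpha))$ as $\alpha\to0$, uniformly in $n$.

The same inequality thus appears for procedures of very different design. This raises the question of whether (1) reflects how those procedures were built, or whether it follows from FDR control itself. KR also leave open what happens under dependence.

### 1.2. A bound that uses only the FDR guarantee

We show that a bound of the form (1) follows from FDR control itself. Let $\mathcal R$ be any procedure with FDR level $q$. It need not have a path or an FDP estimate, and it need not be monotone, symmetric or continuous.

A *run* is the set $\widetilde{\mathcal R}\equiv\mathcal R(\tilde x)$ obtained from a randomly jittered copy $\tilde x$ of the data $x$. The jitter can be mild: for any fixed $K>1$, it need not change any p-value by more than a factor $K$.

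Given $x$, make independent runs $\widetilde{\mathcal R}^{(1)},\dots,\widetilde{\mathcal R}^{(n)}$ and draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Define the nested path
$$\mathcal P_r\equiv\big\{i:\ i\in\widetilde{\mathcal R}^{(i)},\ \ U_i\,|\widetilde{\mathcal R}^{(i)}|\le r\big\},\qquad r>0.\tag{2}$$
Then
$$\Pr\{i\in\mathcal P_r\mid x\}=\mathbb E\big[I(i\in\widetilde{\mathcal R})\min(1,r/|\widetilde{\mathcal R}|)\,\big|\,x\big].\tag{3}$$
Each hypothesis is therefore rejected as often as by a single run that is randomly thinned to size $r$ whenever it is larger. Our main result is that with probability $1-\alpha$,
$$V(\mathcal P_r)\le c\,(1+qr)\quad\text{for all }r>0,\tag{4}$$
where $c$ is of order $\log(1/(\alpha q))$. This is (1) with $\widehat V=qr$, the number of false discoveries that the nominal level suggests.

The reason is that a jittered FDR procedure controls the FDR *conditionally on the data*, up to a logarithmic factor and a logarithmic number of false discoveries. The data sets on which this fails have exponentially small probability.

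Section 2 shows by example why some perturbation is needed. Section 3 states the results and gives the main step of the proof. Section 4 relates them to earlier work, and Section 5 concludes. The remaining proofs are in the supplement.

## 2. An illustration with a fragile procedure

Call a procedure *monotone* if lowering p-values never removes a rejection. Even for monotone procedures, the unperturbed bound $V(\mathcal R)\le c(1+q|\mathcal R|)$ can require $c$ of order $1/\alpha$.

Take $k\ge16$, $M=2k^2$ and $n=2k+M$. Let $D=\{i\le2k:p_i\le1/2\}$. The procedure rejects nothing unless the last $M$ p-values are zero and $|D|\ge k$. In that case it rejects $D$, and if $|D|>k$ it also rejects the last $M$ hypotheses. This procedure is monotone.

Suppose the null p-values are independent and uniform, and fix the others. If one of the last $M$ hypotheses is null, then almost surely nothing is rejected. Otherwise let $j\le2k$ be the number of nulls, with $j\ge1$. The event $|D|=k$ has probability at most $j^{-1/2}$, and on it the FDP is at most $j/k$. When $|D|>k$, the FDP is at most $2k/M$. Hence
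$$\mathrm{FDR}\le\sqrt{2k}/k+1/k\le 3/\sqrt k\equiv q.$$

Now let the first $2k$ hypotheses be null and the last $M$ p-values be zero. With probability $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$, the procedure makes $k$ discoveries, all false. Any $\alpha<1/(2\sqrt k)$ therefore requires
$$c\ge\frac{k}{1+3\sqrt k}\ge\frac{\sqrt k}4.\tag{5}$$

The bad event is a coincidence that a small perturbation destroys. Multiplying the p-values by $K>1$ reduces $|D|$ to about $k/K$, and the discoveries vanish. The next section shows that heavy tails of the FDP are always fragile in this sense.

## 3. Main results

### 3.1. Two settings

Throughout, $q\in(0,1)$. Procedures are measurable and may use internal randomization, drawn afresh in each run. Each setting specifies a jitter, numbers $\rho\in(0,1)$ and $\Lambda\ge1$, and statistics $T_S$ for $S\subseteq\mathcal H_0$. Our only assumption on the procedure is
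$$\mathbb E\left[\frac{|\widetilde{\mathcal R}\cap S|}{|\widetilde{\mathcal R}|\vee1}\ \middle|\ T_S(\tilde x)\right]\le q\quad\text{almost surely, for every }S\subseteq\mathcal H_0.\tag{6}$$

#### 3.1.1. Independent p-values

Here $x=(p_1,\dots,p_n)$. The null p-values are independent of one another and of the vector of non-null p-values, whose law is arbitrary. Coordinates are jittered independently. For each null $i$, the *maximal correlation* $\sup_{f,g}\mathrm{Corr}(f(p_i),g(\tilde p_i))$ is at most $\rho$. We set $\Lambda=1$ and $T_S(\tilde x)=(\tilde p_i)_{i\notin S}$.

In this setting **(6) is the ordinary FDR guarantee**, applied with $S$ as the null set and the other p-values held fixed. It holds whenever the procedure controls the FDR under independence, with unrestricted non-null p-values, and the jitter keeps null p-values valid.

Our main example is *multiplicative jitter*. Draw $\xi$ uniformly on $[0,1]$, put $y=K^\xi p$, and draw $\tilde p$ uniformly on $[y/K,\min(y,1)]$. Then $p/K\le\tilde p\le Kp$.

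**Lemma 1.** *Let $1<K\le9$ and let $p$ be uniform. Then $\tilde p$ is uniform, and the maximal correlation of $(p,\tilde p)$ is at most*
$$\rho_K\equiv\frac{\tanh(\frac14\log K)}{\frac14\log K}<1.$$

For nulls that are only stochastically larger than uniform, one can use *dropout*: replace each p-value by $1$ with probability $\delta$. This preserves validity and allows $\rho=\sqrt{1-\delta}$ for every null distribution. Indeed, even if the dropped coordinates are revealed, conditioning on the output retains only a fraction $1-\delta$ of the variance of $f(p)$.

#### 3.1.2. Correlated Gaussian statistics

Here $x\sim N(\theta,\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix, and $\mathcal H_0=\{i:\theta_i=0\}$. The jitter is
$$\tilde x=\rho x+\sqrt{1-\rho^2}\,\zeta,\qquad \zeta\sim N(0,\Sigma)\text{ independent of }x.$$
Thus $\tilde x\sim N(\rho\theta,\Sigma)$ is the same problem with a slightly weaker signal. We set $\Lambda=\lambda_{\max}(\Sigma)$ and $T_S(\tilde x)=((\Sigma^{-1}\tilde x)_i)_{i\notin S}$. This is the sufficient statistic when $\theta_S=0$, and it is independent of $\tilde x_S$.

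Condition (6) is now stronger than unconditional FDR control. It holds for the following finite-sample methods.

- **Procedures valid under arbitrary dependence**, such as that of Benjamini and Yekutieli (2001). The p-values in $S$ remain valid given $T_S$.
- **Conditional calibration** (Fithian and Lei, 2022). It bounds the FDR contribution of a null $i$ by $q/n$ given $T_{\{i\}}$, and $T_S$ is a function of $T_{\{i\}}$ for $i\in S$.
- **Fixed-design knockoff+** with known noise variance (Barber and Candès, 2015), where $x$ is the standardized least squares estimate and the residuals act as internal randomization. Swapping variables in $S$ with their knockoffs leaves $T_S$ unchanged, so the sign-flip property holds given $T_S$.

### 3.2. FDP bounds along the path

**Theorem 1.** *In either setting, let $\mathcal R$ satisfy (6). For $\alpha\in(0,1)$, define*
$$c(\alpha)\equiv18\left\lceil\frac{6\Lambda}{1-\rho}\log\frac2{\alpha q}\right\rceil.$$
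*Then the path (2) satisfies*
$$\Pr\left\{\mathrm{FDP}(\mathcal P_r)\le c(\alpha)\,\frac{1+qr}{|\mathcal P_r|\vee1}\ \text{ for all }r>0\right\}\ge1-\alpha.$$

Stopping the path by a rule that does not involve $\alpha$ gives one rejection set whose FDP has an exponential tail.

**Corollary 1.** *Let $\mathcal R^*$ be the largest $\mathcal P_r$ with $1+qr\le4q|\mathcal P_r|$, or the empty set if there is none. Under the assumptions of Theorem 1,*
$$\Pr\{\mathrm{FDP}(\mathcal R^*)>4c(\alpha)q\}\le\alpha\quad\text{for every }\alpha\in(0,1),$$
*and*
$$\Pr\{|\mathcal R^*|<r/2\}\le4\Pr\{|\widetilde{\mathcal R}|<r\}+e^{-r/24}\quad\text{for every }r\ge1/q.$$

So if a procedure reliably makes many discoveries on jittered data, half as many can be made with exceedance control, at a level larger by a logarithmic factor. In the Gaussian setting, the comparison is between the original procedure at signal $\rho\theta$ and the new one at signal $\theta$.

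*Remark 1.* By a union bound, the user may inspect the paths of $N$ prespecified procedures and choose a set from any of them, provided $\alpha$ is replaced by $\alpha/N$. The cost is logarithmic in $N$. With Markov's inequality it would be linear.

### 3.3. FDR control given the data

Theorem 1 follows from the next inequality, which is the core of the paper.

**Theorem 2.** *In either setting, let $\mathcal R$ satisfy (6). For every integer $m>\Lambda$ and every $h>0$,*
$$\Pr\Big\{\mathbb E\big[\min(\mathrm{FDP}(\widetilde{\mathcal R}),h)\,I(V(\widetilde{\mathcal R})\ge3m)\,\big|\,x\big]\ge9mq\Big\}\le\frac{h}{9mq}\exp\Big(-\frac{(1-\rho)m}{6\Lambda}\Big).$$

With $h=1$, the inner expectation is the FDR of the jittered procedure on the observed data, ignoring runs with fewer than $3m$ false discoveries. Taking $h=9mq$ removes the prefactor, which we use next.

### 3.4. A bound without randomization

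Multiplicative jitter has bounded range, so it can be eliminated from the statement. For a nonrandomized procedure, let $p'$ range over all p-value vectors with $p_i/K\le p_i'\le Kp_i$ for every $i$. Define
$$\mathcal R^-(p)\equiv\bigcap_{p'}\mathcal R(p'),\qquad r^+(p)\equiv\max_{p'}|\mathcal R(p')|.$$

**Corollary 2.** *Let the null p-values be uniform, and independent of one another and of the non-nulls. Let $\mathcal R$ control the FDR at level $q$ in every such configuration. For $1<K\le9$ and $0<\alpha\le1/2$, put $c_K(\alpha)\equiv9\lceil6\log(1/\alpha)/(1-\rho_K)\rceil$. With probability at least $1-\alpha$,*
$$V(\mathcal R^-(p))\le c_K(\alpha)\,\big(1+q\,r^+(p)\big).$$
*For a monotone procedure, this reads*
$$V\big(\mathcal R(Kp\wedge1)\big)\le c_K(\alpha)\,\big(1+q\,|\mathcal R(p/K)|\big).$$

For example, one run on halved p-values bounds the number of false discoveries among those that survive doubling the p-values. Nothing needs to be known about the monotone procedure except its nominal level.

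### 3.5. Sharpness

**Proposition 1.** *Suppose (4) holds with probability $1-\alpha$ for all procedures of level $q$ and all data distributions in the stated setting, with $c$ depending only on $\alpha$, $q$, $\Lambda$ and the jitter.*

1. *For uniform nulls without jitter and any $\alpha<1/8$, there is $q\in(6\alpha,12\alpha]$ for which $c\ge1/(16\alpha)$.*
2. *For uniform nulls with multiplicative jitter and any $q\le K/\log(1/\alpha)$, we have $c\ge\log(1/\alpha)/(2K)$. This remains true if $c(1+qr)$ is replaced by $a+cqr$, for any $a$ not depending on $n$ or the procedure.*
3. *In the Gaussian setting there is $C=C(\rho)$ such that, for large $n$ and $\Lambda=(n+1)/2$, $q=1/n$, $\alpha=n^{-C}$, we have $c\ge\Lambda/2$.*

The procedures in parts 1 and 2 are monotone, and the same examples apply to Corollary 2. For fixed $K$, the order of the constant is therefore optimal in Corollary 2. It is also optimal in Theorem 1 when $\alpha\le q\le K/\log(1/\alpha)$. Part 3 shows that $\Lambda$ cannot be replaced by a smaller power of $\Lambda$.

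### 3.6. The main step of the proof

Condition (6) applies to every subset of the nulls, and we use it for a random subset $S$ of density about $1/m$. Such a subset catches its share of any large set of false discoveries. On the other hand, an event of probability $\varepsilon$ carries only $\log(1/\varepsilon)$ units of information. After jitter, it has little effect on $S$ once $m$ is large compared with $\log(1/\varepsilon)$. The following lemma makes this precise.

**Lemma 2.** *In either setting, let $m>\Lambda$ be an integer. There is a random set $S\subseteq\mathcal H_0$, independent of $(x,\tilde x)$, with the following properties, where $\mathbb E_S$ averages over $S$ alone.*

1. *For all $A\subseteq\mathcal H_0$ and $w\in[0,1]$, we have $\mathbb E_S(1-w)^{|A\cap S|}\le e^{-w|A|/m}$.*
2. *Let $a=a(x)$ and $b=b(\tilde x)$ take values in $[0,1]$, with*
$$\varepsilon\equiv\mathbb E[ab]\ge\exp\Big(-\frac{(1-\rho)m}{6\Lambda}\Big).\tag{7}$$
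*Suppose functions $b_S=b_S(\tilde x)$ satisfy $0\le b_S\le b$ and $\mathbb E_S\,b_S\ge(1-e^{-3})b$ pointwise. Suppose also that $\mathbb E[b_S\mid T_S(\tilde x)]\le\eta$ for each fixed value of $S$. Then $\varepsilon<3\eta\,\mathbb E[a]$.*

*Proof of Theorem 2.* Let $a(x)$ be the indicator of the event in the theorem, and put
$$b=\min\big(\mathrm{FDP}(\widetilde{\mathcal R})/h,1\big)\,I(V(\widetilde{\mathcal R})\ge3m).$$
Where $b=0$, set $b_S=0$. Elsewhere let $w=3m/V(\widetilde{\mathcal R})\le1$ and
$$b_S=b\,\big(1-(1-w)^{|\widetilde{\mathcal R}\cap S|}\big).$$
Part 1 of Lemma 2, with $A=\widetilde{\mathcal R}\cap\mathcal H_0$, gives $\mathbb E_S\,b_S\ge(1-e^{-3})b$. Since $1-(1-w)^k\le wk$,
$$b_S\le\frac{3m}h\cdot\frac{|\widetilde{\mathcal R}\cap S|}{|\widetilde{\mathcal R}|\vee1}.$$
By (6), we may take $\eta=3mq/h$. If the procedure is randomized, average $b$ and $b_S$ over its randomization, which preserves the hypotheses on them in Lemma 2.

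By the definition of $a$,
$$\varepsilon=\mathbb E\big[a\,\mathbb E[b\mid x]\big]\ge\frac{9mq}h\,\mathbb E[a]=3\eta\,\mathbb E[a].$$
The conclusion of part 2 fails, so (7) must fail. Hence
$$\frac{9mq}h\,\mathbb E[a]\le\varepsilon<\exp\Big(-\frac{(1-\rho)m}{6\Lambda}\Big).\qquad\blacksquare$$

## 4. Comparisons to earlier work

### 4.1. Comparing guarantees

The closest work is KR. Their bounds were sharpened by Goeman, Hemerik and Solari (2021), Li, Maathuis and Goeman (2024), and Meah, Blanchard and Roquain (2024). Song, Jin and Candès (2026) treat conformal p-values, and Delattre and Roquain (2015) study exceedance control under dependence. These works analyze specified paths, local tests or stepwise rules. Su (2018) covers a whole class of procedures, those compliant with the Benjamini–Hochberg thresholds. Theorem 1 places no restriction on the form of the procedure.

Xu et al. (2025) represent every FDR procedure through e-values and obtain post hoc guarantees in expectation. Markov's inequality turns these into bounds of order $1/\alpha$. Vovk (2026) derives exponential FDP bounds from a given collection of e-values, with a rate that is a data-dependent summary of those e-values. Our rate is fixed in advance by the nominal level. We know of no earlier result that derives a dimension-free exponential tail from an FDR guarantee alone.

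### 4.2. Comparing constructions and proof techniques

Rerunning a method on perturbed data is the idea of stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013), whose classical guarantees are in expectation. Nouraie, Zhu and Muller (2026) study a version that jitters the design. Weighting a rejection by the reciprocal of the size of its run, as in (3), is related to the e-value averaging of Ren and Barber (2024). The uniform variables in (2) resemble the pruning step of Fithian and Lei (2022).

KR use exponential supermartingales along their paths. A black box provides no filtration, so we use entropy. In the independent setting, we reveal at random either the original or the jittered copy of each block of nulls. This device comes from the disjointness bound of Razborov (1992) and the parallel repetition theorem of Raz (1998). It was combined with Hellinger distance by Bar-Yossef et al. (2004), and with spectral gaps by Dinur et al. (2017).

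The Gaussian proof uses a form of the reverse logarithmic Sobolev inequality (Bakry, Gentil and Ledoux, 2014), and a projection identity for determinantal sampling found in Dereziński, Khanna and Mahoney (2020). We reprove both. Lemma 1 uses the standard coupling bound on a spectral gap (see Ollivier, 2009).

### 4.3. Comparing assumptions and constants

Our constants are large and have not been optimized. At conventional levels such as $\alpha=q=0.05$, the bound in Theorem 1 is vacuous. Where a tailored bound is available, it should be preferred. Some gap is unavoidable: the bounds of Meah, Blanchard and Roquain approach $q$ as discoveries accumulate, and part 2 of Proposition 1 rules this out for our general construction with multiplicative jitter.

In the independent setting we require the nulls to be independent of the non-nulls, which KR's sorted and pre-ordered bounds do not. In the Gaussian setting we allow any nonsingular correlation, but it must be known and the procedure must satisfy (6).

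## 5. Conclusion

The link that KR found between FDR procedures and simultaneous FDP bounds holds for every procedure that controls the FDR under independence. Such a procedure can have a heavy-tailed FDP only through behavior that a small perturbation destroys. Pooling perturbed runs removes this behavior and gives exceedance control at a logarithmic cost. For conditionally valid procedures under Gaussian dependence, the strength of the correlation enters only through the largest eigenvalue.

We do not know whether the term $\log(1/q)$ in Theorem 1 is needed, or what the optimal dependence on the size of the jitter is. It would also be valuable to bring the constants into a practical range and to treat dependent data that are not Gaussian.

---

# SUPPLEMENTARY MATERIALS

## A. Proof of Lemma 2

### A.1. A reduction common to both settings

In each setting we will construct $S$, nonnegative random variables $\bar a$ and $\bar b'\le\bar b$, and a $\sigma$-field $\mathcal G$ such that
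$$\mathbb E[\bar a]=\mathbb E[a],\qquad \mathbb E[\bar a\bar b]=\varepsilon,\qquad \mathbb E[\bar a\bar b']=\mathbb E[a\,b_S],\qquad \mathbb E[\bar b'\mid\mathcal G]\le\eta,\tag{8}$$
and
$$\mathbb E\,\mathrm{Var}\big(\sqrt{\bar a\bar b}\ \big|\ \mathcal G\big)\le\varepsilon/3.\tag{9}$$
The expectations here include the randomness of $S$.

These properties imply part 2. Write $P=\mathbb E[\,\cdot\mid\mathcal G]$ and let $\|\cdot\|$ be the $L^2$ norm. By (8) and (9), $\|P\sqrt{\bar a\bar b}\|^2\ge2\varepsilon/3$. Since $\bar b'\le\bar b$,
$$\big\|\sqrt{\bar a\bar b}-\sqrt{\bar a\bar b'}\big\|^2\le\mathbb E[\bar a\bar b-\bar a\bar b']=\mathbb E[a(b-b_S)]\le e^{-3}\varepsilon.$$
The conditional Cauchy–Schwarz inequality and the triangle inequality now give
$$\eta\,\mathbb E[a]\ \ge\ \mathbb E[P\bar a\cdot P\bar b']\ \ge\ \big\|P\sqrt{\bar a\bar b'}\big\|^2\ \ge\ \big(\sqrt{2/3}-e^{-3/2}\big)^2\varepsilon\ >\ \varepsilon/3.$$

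### A.2. Independent p-values

Assign each null independently and uniformly to one of $m$ blocks $S_1,\dots,S_m$. Let $S=S_J$, where $J$ is uniform on $[m]$. Then $\mathbb E_S(1-w)^{|A\cap S|}=(1-w/m)^{|A|}$, which proves part 1.

For $F\ge0$, write $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. We use three facts.

**(a)** If $F$ is a function of independent variables $X_1,\dots,X_m$, then $\mathrm{Ent}(F)\ge\sum_j\mathrm{Ent}(\mathbb E[F\mid X_j])$. This is superadditivity of relative entropy with respect to a product measure.

**(b)** $\mathrm{Ent}(F)\ge\mathrm{Var}(\sqrt F)$. By homogeneity assume $\mathbb EF=1$. Jensen's inequality under the density $F$ gives
$$\mathbb E[F\log F]\ge-2\log\mathbb E\sqrt F\ge1-(\mathbb E\sqrt F)^2.$$

**(c)** If independent pairs $(p_i,\tilde p_i)$ each have maximal correlation at most $\rho$, then so do the vectors $(p_i)_i$ and $(\tilde p_i)_i$ (Witsenhausen, 1975).

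*Construction.* Fix the partition and put $X_j=(x_{S_j},\tilde x_{S_j})$. For each $j\in[m]$, toss an independent fair coin. Let $W_j$ record the coin, together with $x_{S_j}$ on heads and $\tilde x_{S_j}$ on tails. Let $W_0$ record all non-null coordinates of both $x$ and $\tilde x$. Write $W=(W_0,\dots,W_m)$, and let $W_{-j}$ omit $W_j$. Define
$$\bar a_j=\mathbb E[a\mid x_{S_j},W_{-j}],\qquad \bar b_j=\mathbb E[b\mid\tilde x_{S_j},W_{-j}],\qquad \bar b_j'=\mathbb E[b_{S_j}\mid\tilde x_{S_j},W_{-j}].$$
Given $(X_j,W_{-j})$, the unrevealed parts of $x$ and of $\tilde x$ lie in different blocks, so they are independent. Therefore
$$F_j\equiv\mathbb E[ab\mid X_j,W_{-j}]=\bar a_j\bar b_j,\qquad \mathbb E[a\,b_{S_j}\mid X_j,W_{-j}]=\bar a_j\bar b_j'.$$
Also, $\tilde x_{S_j}$ is independent of $(T_{S_j}(\tilde x),W_{-j})$, so
$$\mathbb E[\bar b_j'\mid W_{-j}]=\mathbb E\big[\mathbb E[b_{S_j}\mid T_{S_j}(\tilde x)]\ \big|\ W_{-j}\big]\le\eta.$$
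Thus (8) holds for $(\bar a,\bar b,\bar b')=(\bar a_J,\bar b_J,\bar b_J')$, with $\mathcal G$ generated by the partition, $J$ and $W_{-J}$.

*Proof of (9).* Keep the partition fixed. Since $0\le ab\le1$, we have $\mathrm{Ent}(ab)\le\varepsilon\log(1/\varepsilon)$. Given $W$, the variables $X_1,\dots,X_m$ are independent, and $\mathbb E[ab\mid X_j,W]=F_j$. Jensen's inequality, followed by (a) and (b) conditionally on $W$, gives
$$\varepsilon\log(1/\varepsilon)\ \ge\ \mathbb E\,\mathrm{Ent}(ab\mid W)\ \ge\ \sum_{j=1}^m\mathbb E\,\mathrm{Var}\big(\sqrt{F_j}\mid W\big).\tag{10}$$

Next let $f(X_j)$ be square integrable with mean zero. Put $f_1=\mathbb E[f\mid x_{S_j}]$, $f_2=\mathbb E[f\mid\tilde x_{S_j}]$ and $s=\|f_1\|^2+\|f_2\|^2$. By (c),
$$s=\mathbb E[f(f_1+f_2)]\le\|f\|\,\|f_1+f_2\|\le\|f\|\sqrt{(1+\rho)s},$$
so $s\le(1+\rho)\|f\|^2$. Hence
$$\mathbb E\,\mathrm{Var}(f\mid W_j)=\|f\|^2-\frac s2\ge\frac{1-\rho}2\,\mathrm{Var}(f).$$
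Apply this to $\sqrt{F_j}$, centered, with $W_{-j}$ held fixed. This is allowed because $(X_j,W_j)$ is independent of $W_{-j}$. Combining with (10) and (7),
$$\frac1m\sum_{j=1}^m\mathbb E\,\mathrm{Var}\big(\sqrt{F_j}\mid W_{-j}\big)\le\frac{2\varepsilon\log(1/\varepsilon)}{(1-\rho)m}\le\frac\varepsilon3.$$
Averaging over the partition gives (9).

### A.3. Correlated Gaussian statistics

Let $\Sigma_0$ be the submatrix of $\Sigma$ indexed by $\mathcal H_0$, and let $t=1/(m-\Lambda)$, so that $t/(1+t\Lambda)=1/m$. Draw $S\subseteq\mathcal H_0$ with probability
$$t^{|S|}\det\Sigma_{SS}\,/\det(I+t\Sigma_0).$$
This is a determinantal process: $\Pr\{A\subseteq S\}=\det\Gamma_{AA}$ with $\Gamma=t\Sigma_0(I+t\Sigma_0)^{-1}$ (Kulesza and Taskar, 2012, Section 2.2). We have $\Sigma_0/m\preceq\Gamma\preceq I$, so $\Gamma_{ii}\ge1/m$. Expanding the product $\prod_{i\in A}(1-wI(i\in S))$ gives
$$\mathbb E_S(1-w)^{|A\cap S|}=\det(I-w\Gamma_{AA})\le e^{-w\operatorname{tr}\Gamma_{AA}}\le e^{-w|A|/m}.$$
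This proves part 1.

*The average projection.* Let $v_i$ be the $i$th column of $\Sigma^{1/2}$, and let $\Pi_S$ be the orthogonal projection onto the span of $\{v_i\}_{i\in S}$. The matrix $\Psi=\sum_{i\in\mathcal H_0}v_iv_i^\top$ has the same nonzero eigenvalues as $\Sigma_0$. For any vector $v$, the Gram determinant of $\{v_i\}_{i\in S}$ together with $v$ is $\det\Sigma_{SS}\cdot|(I-\Pi_S)v|^2$. Expansion in principal minors gives
$$\sum_St^{|S|}\det\Sigma_{SS}\,|(I-\Pi_S)v|^2=\det(I+t\Psi+vv^\top)-\det(I+t\Psi)=\det(I+t\Psi)\,v^\top(I+t\Psi)^{-1}v.$$
Therefore
$$\mathbb E_S\,\Pi_S=t\Psi(I+t\Psi)^{-1}\preceq(\Lambda/m)\,I.\tag{11}$$

*Construction.* The whitened vectors $u=\Sigma^{-1/2}(x-\theta)$ and $\tilde u=\Sigma^{-1/2}(\tilde x-\rho\theta)$ are standard Gaussian, with cross-covariance $\rho I$. We may therefore write
$$u=\sqrt\rho\,y+\sqrt{1-\rho}\,g,\qquad\tilde u=\sqrt\rho\,y+\sqrt{1-\rho}\,g',$$
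where $y,g,g'$ are standard Gaussian vectors, independent of one another and of $S$. Define
$$\bar a=\mathbb E[a\mid y],\qquad\bar b=\mathbb E[b\mid y],\qquad\bar b'=\mathbb E[b_S\mid y,S],\qquad\mathcal G=\sigma\big(S,(I-\Pi_S)y\big).$$
The three equalities in (8) hold because $x$ and $\tilde x$ are independent given $y$.

For the inequality in (8), fix $S$. The columns of $\Sigma^{-1/2}$ with indices outside $S$ span the orthogonal complement of $\{v_i\}_{i\in S}$. Hence $T_S(\tilde x)$ and $(I-\Pi_S)\tilde u$ determine each other. Since $\Pi_S\tilde u$ is independent of the pair $((I-\Pi_S)\tilde u,(I-\Pi_S)y)$,
$$\mathbb E[b_S\mid(I-\Pi_S)y]=\mathbb E\big[\mathbb E[b_S\mid T_S(\tilde x)]\ \big|\ (I-\Pi_S)y\big]\le\eta.$$

*Proof of (9).* The function $H(y)=\bar a\bar b=\mathbb E[ab\mid y]$ is smooth and positive. Differentiating the Gaussian kernels gives
$$\nabla H(y)=\sqrt{\frac\rho{1-\rho}}\ \mathbb E[ab\,(g+g')\mid y].$$
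For a unit vector $v$, the variable $Z=v^\top(g+g')$ is $N(0,2)$. For $s>0$, Jensen's inequality under the density $ab/H$, together with $ab\le1$, gives
$$\exp\big(s\,\mathbb E[abZ\mid y]/H\big)\le\mathbb E[ab\,e^{sZ}\mid y]/H\le e^{s^2}/H.$$
Optimizing over $s$ yields $\mathbb E[abZ\mid y]\le2H\sqrt{\log(1/H)}$. Consequently,
$$|\nabla\sqrt H|^2=\frac{|\nabla H|^2}{4H}\le\frac\rho{1-\rho}\,H\log(1/H).$$
Apply the Gaussian Poincaré inequality $\mathrm{Var}(f)\le\mathbb E|\nabla f|^2$ within the range of $\Pi_S$. Then use (11), the concavity of $s\log(1/s)$, and (7):
$$\mathbb E\,\mathrm{Var}(\sqrt H\mid\mathcal G)\le\mathbb E|\Pi_S\nabla\sqrt H|^2\le\frac{\Lambda\rho}{m(1-\rho)}\,\varepsilon\log(1/\varepsilon)\le\frac\varepsilon6.$$
This proves (9) and completes the proof of Lemma 2. $\blacksquare$

## B. Proofs of Theorem 1 and Corollaries 1 and 2

*Proof of Theorem 1.* Let $m=c(\alpha)/18$ and $L=\log(2/\alpha)$. Then $m>\Lambda$, $m\ge5$ and $m\ge L$. By Theorem 2 with $h=1$, outside an event of probability at most $\alpha/2$ the data satisfy
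$$\mathbb E\big[\mathrm{FDP}(\widetilde{\mathcal R})\,I(V(\widetilde{\mathcal R})\ge3m)\mid x\big]<9mq.$$
Fix such an $x$. Sum (3) over the nulls and split according to whether $V(\widetilde{\mathcal R})<3m$. This gives
$$\mathbb E[V(\mathcal P_r)\mid x]\le3m+9mqr\quad\text{for all }r>0.$$

For each integer $k>3m$, define $r_k$ by $3m+9mqr_k=k$. Given $x$, the variable $V(\mathcal P_{r_k})$ is a sum of independent indicators with total mean at most $k$. Hence $\mathbb E[e^{V(\mathcal P_{r_k})}\mid x]\le e^{(e-1)k}$, and
$$\Pr\{V(\mathcal P_{r_k})\ge2k+L\text{ for some }k>3m\mid x\}\le e^{-L}\sum_{k\ge16}e^{-(3-e)k}\le\frac\alpha2.$$
Outside this event, take any $r>0$ and let $k=\lceil3m+9mqr\rceil$. Then $\mathcal P_r\subseteq\mathcal P_{r_k}$, so
$$V(\mathcal P_r)\le2k+L\le6m+18mqr+2+L\le18m(1+qr).\qquad\blacksquare$$

*Proof of Corollary 1.* The first claim follows directly from Theorem 1 and the definition of $\mathcal R^*$.

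For the second, suppose $r\ge1/q$ and $|\mathcal P_r|\ge r/2$. Then $1+qr\le2qr\le4q|\mathcal P_r|$, so $\mathcal R^*\supseteq\mathcal P_r$. It remains to bound $\Pr\{|\mathcal P_r|<r/2\}$.

By Markov's inequality, $\Pr\{|\widetilde{\mathcal R}|\ge r\mid x\}\ge3/4$ outside an event of probability at most $4\Pr\{|\widetilde{\mathcal R}|<r\}$. For such $x$, (3) gives
$$\mu\equiv\mathbb E\big[|\mathcal P_r|\ \big|\ x\big]=\mathbb E[\min(|\widetilde{\mathcal R}|,r)\mid x]\ge3r/4.$$
The Chernoff bound then yields $\Pr\{|\mathcal P_r|<r/2\mid x\}\le e^{-(\mu-r/2)^2/(2\mu)}\le e^{-r/24}$. $\blacksquare$

*Proof of Corollary 2.* Use multiplicative jitter. By Lemma 1, (6) holds and we may take $\rho=\rho_K$. Let $m=c_K(\alpha)/9$ and $h=9mq$.

Suppose $V(\mathcal R^-(p))>9m(1+qr^+(p))$. Every run contains $\mathcal R^-(p)$ and has size at most $r^+(p)$. So every run has at least $3m$ false discoveries and FDP at least $h$, and the conditional expectation in Theorem 2 equals $9mq$. By that theorem, this happens with probability at most $e^{-(1-\rho_K)m/6}\le\alpha$. $\blacksquare$

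## C. Proof of Lemma 1

The joint density of $(p,y)$ is $1/(y\log K)$ on $\{y/K\le p\le\min(y,1)\}$. So $p$ and $\tilde p$ are independent and identically distributed given $y$. It follows that $\tilde p$ is uniform, and that $Qf(u)=\mathbb E[f(\tilde p)\mid p=u]$ defines a self-adjoint, positive semidefinite operator on $L^2[0,1]$. The maximal correlation is the norm of $Q$ on functions of mean zero.

Let $\varphi(u)=u^{-1/2}$, and define
$$\psi(y)\equiv\mathbb E[\varphi(\tilde p)\mid y]=\frac2{\sqrt{y/K}+\sqrt{\min(y,1)}},\qquad \psi_0(y)\equiv\frac{2y^{-1/2}}{1+K^{-1/2}}.$$
Both functions are decreasing, and they agree for $y\le1$. For $1<y<K\le9$,
$$\frac{\psi'(y)}{\psi_0'(y)}=\frac{1+\sqrt K}{(1+\sqrt{K/y})^2}\le1.$$

For $0<u<v\le1$, couple the jitters $\tilde u$ and $\tilde v$ by using the same $\xi$ and the same relative position in the two intervals. Then $\tilde u\le\tilde v$, and
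$$\mathbb E|\varphi(\tilde u)-\varphi(\tilde v)|=\mathbb E[\psi(K^\xi u)-\psi(K^\xi v)]\le\frac{2\,\mathbb E K^{-\xi/2}}{1+K^{-1/2}}\big(\varphi(u)-\varphi(v)\big)=\rho_K\,|\varphi(u)-\varphi(v)|.$$
Thus $Q$ contracts Lipschitz constants in the metric $|\varphi(u)-\varphi(v)|$ by the factor $\rho_K$.

Let $f$ be an ordinary Lipschitz function on $[0,1]$ with mean zero and unit norm. Since $|\varphi'|\ge1/2$, it has a finite Lipschitz constant $\ell$ in the new metric. The function $Q^kf$ has mean zero and $\int_0^1\varphi=2$, so $|Q^kf(u)|\le\ell\rho_K^k(\varphi(u)+2)$. Jensen's inequality for the spectral measure of $f$ gives
$$\langle f,Qf\rangle^k\le\langle f,Q^kf\rangle\le4\ell\,\|f\|_\infty\,\rho_K^k.$$
Letting $k\to\infty$ shows that $\langle f,Qf\rangle\le\rho_K$. Such $f$ are dense among mean-zero functions of unit norm, which proves the lemma. $\blacksquare$

## D. Proof of Proposition 1

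*Part 1.* Use the procedure of Section 2, with $\sqrt k$ the largest integer strictly below $1/(2\alpha)$. Then $\sqrt k\ge\max(4,1/(4\alpha))$ and $q=3/\sqrt k\in(6\alpha,12\alpha]$. Without jitter, $\mathcal P_k=\mathcal R$ whenever $|\mathcal R|=k$. So (5) gives $c\ge1/(16\alpha)$.

*Part 2.* Put $\lambda=\log(1/\alpha)/(2K)$ and $d=\lceil1/(2\lambda q)\rceil$. Since $2\lambda q\le1$, we have $d\le1/(\lambda q)$. Let $k$ be large, $M\ge\max(dk,4k/q)$ and $n=k+M$.

The procedure rejects nothing unless the last $M$ p-values are zero. If they are, it rejects everything when $\min_{i\le k}p_i\le\lambda/k$, and the first $dk$ hypotheses otherwise. It is monotone. Its FDR is zero if one of the last $M$ hypotheses is null. Otherwise, with $j$ uniform nulls, its FDR is at most
$$\frac j{dk}\,e^{-\lambda j/k}+\frac kM\le\frac1{e\lambda d}+\frac q4\le\frac{2q}e+\frac q4<q.$$

Let the first $k$ hypotheses be null and the other p-values be zero. As $k\to\infty$, the probability of the event $\min_{i\le k}p_i>K\lambda/k$ tends to $e^{-K\lambda}=\sqrt\alpha>\alpha$. On this event every run rejects exactly the first $dk$ hypotheses, so $V(\mathcal P_{dk})=k$. Thus $k\le a+cqdk$ for all large $k$, which forces $c\ge1/(qd)\ge\lambda$.

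*Part 3.* Let $x_i=(g_0+g_i)/\sqrt2$, where $g_0,\dots,g_n$ are independent standard Gaussians. All hypotheses are null and $\Lambda=(n+1)/2$. The procedure $\{i:x_i>2\sqrt{\log n}\}$ satisfies (6) with $q=1/n$, by a union bound and the independence of $\tilde x_S$ and $T_S$.

Consider the event that $g_0\ge(2+5\sqrt2/\rho)\sqrt{\log n}$ and $\min_{i\ge1}g_i\ge-2\sqrt{\log n}$. For a suitable $C=C(\rho)$ and all large $n$, it has probability at least $2n^{-C}$. On it, $\rho x_i\ge5\sqrt{\log n}$ for every $i$. All $n$ runs then reject all $n$ hypotheses, except with conditional probability at most $n^2\cdot n^{-9/2}<1/2$.

So $V(\mathcal P_n)=n$ with probability greater than $n^{-C}$. Since $1+qn=2$, this forces $c\ge n/2\ge\Lambda/2$. $\blacksquare$
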